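# Submodular Maximization Near the Center of the Cube

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximization of a non-negative (non-monotone) submodular function under a convex constraint $K\subseteq[0,1]^n$ that need not be down-closed. Buchbinder, Feldman, Naor and Schwartz showed that the constraint $|S|=n/2$ is free, in the sense that it admits the same ratio $1/2$ as the unconstrained problem. We ask which other constraints are free, and how the ratio decays as a constraint moves away from the center of the cube.

Suppose $K$ contains a point whose coordinates all lie in $[\alpha,1-\beta]$. We show that the optimal ratio under this assumption is exactly $(\sqrt\alpha+\sqrt\beta)^2/4$. The formula contains two known tight results, $1/2$ for unconstrained maximization and $\beta/4$ for general convex sets, and it improves on the latter whenever $\alpha>0$. For matroids having a random base that includes each element with probability in $[\lambda,1-\lambda]$, it gives a tight $\lambda$-approximation over the bases, twice the earlier guarantee. Finally, a constraint on the fractions chosen from fixed groups is free if and only if it allows choosing half of every group.

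Our algorithm repeats a double greedy sweep whose coin biases are fixed in advance and adjusted between sweeps. Each sweep consumes a sorted list of the elements from both ends.

## 1 Introduction

A function $f:2^{\mathcal N}\to\mathbb R$ is *submodular* when $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq\mathcal N$. Cuts, coverage and entropy are standard examples. The maximization of a non-negative submodular function is well understood in two settings. Without constraints, the optimal ratio is $1/2$ [3, 8]. Under down-closed convex constraints, it lies between $0.464$ [1] and $0.471$ [2].

Many constraints are not down-closed. A solution may have to be a spanning tree, contain exactly one item from each pair, or meet lower quotas. In this generality no constant ratio is possible [18], so guarantees depend on the position of the feasible region $K$ in the cube. The usual parameter is $h=\min_{z\in K}\|z\|_\infty$. Du [6] obtained the ratio $(1-h)/4$, and Mualem and Feldman [12] proved that no better function of $h$ is possible.

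The Continuous Double Greedy algorithm of Buchbinder, Feldman, Naor and Schwartz [4] behaves very differently. For the constraint $|S|=cn$ it achieves, up to $o(1)$, the ratio
$$\Big(1+\frac1{2\sqrt{c(1-c)}}\Big)^{-1}.\tag{1.1}$$
At $c=1/2$ this equals $1/2$, whereas $(1-h)/4$ equals $1/8$. The algorithm is tailored to cardinality: it maintains one price that controls the total mass of the solution. Its guarantee, however, has a geometric reading, since $c\mathbf 1$ is the most central feasible point.

In this paper we ask whether that geometry is the real cause. Does *every* convex constraint containing $c\mathbf 1$ admit the ratio (1.1)? Is (1.1) the right function? And which constraints, like $|S|=n/2$, cost nothing at all?

### 1.1 Our Results

Let $F$ be the multilinear extension of $f$, and let $K\subseteq[0,1]^{\mathcal N}$ be a compact convex set over which linear functions can be optimized. We say that $z\in K$ has *margins* $(\alpha,\beta)$, where $\alpha,\beta\ge0$, if $\alpha\le z_u\le1-\beta$ for every $u$. Define
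$$\rho(\alpha,\beta)=\tfrac14\big(\sqrt\alpha+\sqrt\beta\big)^2 .$$
The *depth* of $K$ is the largest $\lambda$ for which some point of $K$ has margins $(\lambda,\lambda)$. Equivalently, $1/2-\lambda$ is the $\ell_\infty$ distance from $K$ to the center of the cube.

Our algorithm competes with the best lottery that is feasible on average:
$$OPT=\max\{\mathbb E[f(O)] : O\text{ is a random set with }\mathbb E[\mathbf 1_O]\in K\}.$$
This is at least $\max_{x\in K}F(x)$. Our hardness results hold even against the best *set* in $K$, and even for algorithms with fractional output. Table 1 summarizes the bounds.

| Constraint | This Work | Previous Work | Hardness |
|---|---|---|---|
| convex, margins $(\alpha,\beta)$ | $\rho(\alpha,\beta)$ | $\max\{\alpha/4,\ \beta/4,\ \alpha\beta\}$ | $\rho(\alpha,\beta)$ (this work; [12] for $\alpha=0$) |
| convex, contains the center | $1/2$ | $1/4$ [8] | $1/2$ [8] |
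| matroid bases, depth $\lambda$ | $\lambda$ | $\lambda/2$ [18] | $\lambda$ (instance of [18]) |

Table 1: Ratios up to an arbitrarily small loss. The term $\beta/4$ is from [6], $\alpha/4$ follows by complementation, and $\alpha\beta$ is obtained by returning $z$.

**Tight Approximation for Convex Constraints:** The first two theorems determine the optimal ratio for every pair of margins.

**THEOREM 1.1.** *There is a randomized algorithm that, given a non-negative submodular $f$, a point $z\in K$ with margins $(\alpha,\beta)$, and $\varepsilon>0$, outputs $y\in K$ with*
$$\mathbb E[F(y)]\ge\rho(\alpha,\beta)\cdot OPT-\varepsilon\cdot\max_Sf(S).$$
*It makes $O(n^3/\varepsilon^2)$ value queries and runs in time polynomial in $n$ and $1/\varepsilon$. If $\alpha\beta>0$, then $\max_Sf(S)\le OPT/(\alpha\beta)$, so the error can be made multiplicative.*

**THEOREM 1.2.** *Let $\alpha,\beta\ge0$ with $\alpha+\beta\le1$, and let $\varepsilon>0$. A $(\rho(\alpha,\beta)+\varepsilon)$-approximation for sets $K$ containing a point with margins $(\alpha,\beta)$ requires exponentially many value queries. This holds even if $K$ is cut from the cube by a single linear inequality.*

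For constraints containing $c\mathbf 1$, the optimal ratio is therefore
$$\tfrac14+\tfrac12\sqrt{c(1-c)} .$$
With $s=2\sqrt{c(1-c)}$, this exceeds (1.1) by $(1-s)^2/(4+4s)$. So the guarantee of [4] holds for all such constraints, and it is the right function only at $c=1/2$. As $c\to0$, the optimal ratio tends to $1/4$, while (1.1) tends to $0$.

**Matroid Bases:** Base polytopes admit lossless rounding, so here we obtain feasible sets.

**THEOREM 1.3.** *Given a matroid and a point with margins $(\alpha,\beta)$ in its base polytope, the problem $\max\{f(S):S\text{ is a base}\}$ has a polynomial time $(\rho(\alpha,\beta)-\varepsilon)$-approximation. In particular, base polytopes of depth $\lambda$ admit a $(\lambda-\varepsilon)$-approximation. For every rational $\lambda\in(0,1/2]$, a $(\lambda+\varepsilon)$-approximation for this class requires exponentially many value queries.*

For example, the ratio is $1/2$ whenever the ground set is the union of two disjoint bases. It exceeds $0.485$ when the ground set is the union of three.

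**Free Constraints:** Theorem 1.2 concerns the worst constraint with given margins. The next theorem concerns each constraint separately. Fix a rational polytope $P\subseteq[0,1]^d$ and split the ground set into $d$ equal groups. Let $K_P$ consist of the vectors whose $d$ group averages form a point of $P$. We assume $P$ has positive depth. Otherwise $P$ lies in a facet of the cube, so some group is forced entirely in or out and can be eliminated.

**THEOREM 1.4.** *Let $P$ have depth $1/2-\delta>0$. The constraints $K_P$ admit a $(1/2-\delta-\varepsilon)$-approximation. If $\delta>0$, then a $(1/2-\delta^2/400)$-approximation for them requires exponentially many value queries. Hence the ratio $1/2$ can be approached if and only if $P$ contains the center of the cube.*

Both orders of magnitude occur. The loss is $\delta$ for the hard matroids of Theorem 1.3. It is at most $\delta^2$ when $P$ contains $(1/2-\delta)\mathbf 1$, by Theorem 1.1.

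### 1.2 Techniques

**Double Greedy with Prescribed Coins:** Double greedy [3] chooses the bias of each coin from the marginal values it sees, which gives no control over feasibility. We instead keep a state $x\in K$ and use the biases $y=(x+z)/2$, which are feasible by convexity. The marginal values serve only to build a vector $g$, and we prove that
$$F(y)\ge\rho\,\big(F(o)+\langle g,x-o\rangle\big)\qquad\text{for all }o .$$
Gradient steps on $x$ then remove the linear term on average.

This reduction to online linear optimization is the framework of Pedramfar and Aggarwal [14]. Building $g$ from a lower and an upper chain is how Aggarwal and Lu [2] and Aggarwal and Du [1] treat down-closed sets. Learning the coins of double greedy goes back to Roughgarden and Wang [16]. When $z$ is the center, $x\mapsto y$ is Trevisan's rounding for Max-DiCut [17].

**Sweeping from Both Ends:** The usual analysis follows an optimal solution as it is gradually overwritten by the algorithm's decisions. We follow a second solution as well: a random level set of the vector $w$ defined by $y=\rho x+(1-\rho)w$. At every step, either the lowest or the highest remaining element in the order of $w$ can be processed so that the gain of the second solution pays for the loss of the first. The resulting slack is bounded below by a perfect square, which vanishes on our hard instance.

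The closest earlier argument is in [1], which also orders the elements according to the state, and which subtracts an affine function defined by a chain of sets. The two-ended rule and its potential are, to our knowledge, new.

### 1.3 Related Work

For general convex sets, Dürr et al. [7] gave the ratio $(1-h)/(3\sqrt3)$, which preceded [6, 12]. For matroids with two disjoint bases, Lee et al. [11] gave a $1/6$-approximation over the bases. Vondrák [18] considered a fractional base packing number $\nu\in(1,2]$. He obtained the ratio $(1-1/\nu)/2$, and hardness $1-1/\nu$ when $\nu=k/(k-1)$. Both $h$ and $\nu$ measure only the upper margin. Oveis Gharan and Vondrák [13] proved hardness $0.394$ for $\nu=2$, so the lower margin is essential in Theorem 1.3.

Down-closed sets allow better ratios than general ones. Aggarwal and Lu [2] obtained $4/9$, with stronger bounds when a positive multiple of $\mathbf 1$ is feasible, and Aggarwal and Du [1] obtained $2\sqrt3-3$. These results rely on down-closedness, and we claim no improvement over them for $|S|\le k$. Hardness below $1/2$ for cardinality or matroid independence constraints appears in [13, 15, 9, 2].

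**Paper Organization:** Section 2 fixes notation and states the known results we use. Section 3 presents the algorithm and proves Theorem 1.1. Section 4 proves Theorems 1.2, 1.3 and 1.4.

## 2 Preliminaries

We identify sets with their characteristic vectors, and write $S+u$ and $S-u$ for insertion and deletion. The function $f$ is given by a value oracle. Let $n=|\mathcal N|$ and $M=\max_Sf(S)$. The random set $\mathtt R(x)$ contains each $u$ independently with probability $x_u$, and $F(x)=\mathbb E[f(\mathtt R(x))]$. We write $v[u\leftarrow s]$ for the vector $v$ with coordinate $u$ replaced by $s$.

A continuously differentiable function $F$ on the cube is *DR-submodular* if $v\le v'$ implies $\nabla F(v)\ge\nabla F(v')$. The multilinear extension of a submodular function has this property.

**LEMMA 2.1. (Lemma 2.2 of [4])** *Let $f$ be non-negative and submodular. If a random set $R$ contains each element with probability at most $p$, then $\mathbb E[f(R)]\ge(1-p)f(\varnothing)$.*

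**OBSERVATION 1.** *If $z$ has margins $(\alpha,\beta)$, then $F(z)\ge\alpha\beta M$.*

*Proof.* Let $f(S)=M$ and $R=\mathtt R(z)$. Applying Lemma 2.1 to $T\mapsto f(S\setminus T)$ gives $\mathbb E[f(R\cap S)]\ge\alpha M$. Now condition on $R\cap S$, and apply the lemma to $T\mapsto f((R\cap S)\cup T)$ with the random set $R\setminus S$. ∎

**LEMMA 2.2. (Swap rounding [5])** *Given a point $y$ in the base polytope of a matroid, one can sample in polynomial time a base $B$ such that $\mathbb E[f(B)]\ge F(y)$ for every submodular $f$.*

Our hardness proofs use the symmetry gap method. When a group permutes a finite set $E$, we write $\bar\xi$ for the result of averaging $\xi\in[0,1]^E$ over each orbit. We call $\xi$ *symmetric* if $\xi=\bar\xi$.

**LEMMA 2.3. (Lemmas 3.1 and 3.2 of [18])** *Let $\phi:2^E\to\mathbb R_{\ge0}$ be submodular and invariant under a permutation group $\mathcal G$, and let $\Phi$ be its multilinear extension. For every $\varepsilon>0$ there are $\eta>0$ and $\hat\Phi:[0,1]^E\to\mathbb R_{\ge0}$ such that:*

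- *$|\hat\Phi-\Phi|\le\varepsilon$ everywhere.*
- *$\hat\Phi(\xi)=\hat\Phi(\bar\xi)$ whenever $\|\xi-\bar\xi\|_\infty\le\eta$.*
- *For every partition of a ground set into classes $(C_e)_{e\in E}$ of a common size $m$, the function $S\mapsto\hat\Phi\big((|S\cap C_e|/m)_{e\in E}\big)$ is submodular.*

## 3 Core Algorithm

Throughout this section, $z\in K$ has margins $(\alpha,\beta)$ and $\rho=\rho(\alpha,\beta)$. Note that $\rho\le(\alpha+\beta)/2\le1/2$. Apart from this, the value of $\rho$ enters only through the identity
$$\tfrac14(\alpha+s)(\beta+s)-\rho s=\tfrac14\big(s-\sqrt{\alpha\beta}\big)^2\ \ge\ 0.\tag{3.1}$$

### 3.1 The Two-Ended Sweep

For $x\in[0,1]^{\mathcal N}$, define
$$y=\frac{x+z}2,\qquad w=\frac{y-\rho x}{1-\rho}=\frac{\frac12z+(\frac12-\rho)x}{1-\rho}.$$
The vector $w$ is a convex combination of $z$ and $x$, so it lies in the cube. Consider Algorithm 1, in which ties are broken by a fixed order.

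> **Algorithm 1: Sweep$(f,x)$**
>
> 1. Initialize: $X\leftarrow\varnothing$, $Y\leftarrow\mathcal N$.
> 2. **while** $U=Y\setminus X$ is non-empty **do**
>    - Let $p\in U$ minimize $w_p$, and let $q\in U$ maximize $w_q$ (possibly $p=q$).
>    - If $x_p+x_q\le1$, let $u\leftarrow p$. Otherwise, let $u\leftarrow q$.
>    - $\hat g_u\leftarrow(1-y_u)\,[f(X+u)-f(X)]-y_u\,[f(Y-u)-f(Y)]$.
>    - With probability $y_u$ add $u$ to $X$. Otherwise, remove $u$ from $Y$.
> 3. Return $\hat g$.

The order in which the elements are processed depends on $x$ and $z$, but not on $f$ or on the coins. The next lemma is the reason for this order.

**LEMMA 3.1.** *In every iteration:*

- *If $u=p$, then $(1-\rho)(1-w_q)\,y_p\ge\rho\,x_p(1-y_p)$.*
- *Otherwise, $(1-\rho)\,w_p(1-y_q)\ge\rho\,(1-x_q)\,y_q$.*

*When $p=q$, the two cases refer to the branch taken by the algorithm.*

*Proof.* In the first case let $s=x_p$, so that $1-x_q\ge s$. Then
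$$(1-\rho)(1-w_q)=\tfrac12(1-z_q)+(\tfrac12-\rho)(1-x_q)\ge\tfrac12(\beta+s)-\rho s .$$
Hence the left side of the claim minus the right side is at least $\frac12(\beta+s)y_p-\rho s$. Since $y_p\ge(\alpha+s)/2$, this is non-negative by (3.1).

In the second case let $s=1-x_q$, so that $x_p\ge s$. Then
$$(1-\rho)w_p=\tfrac12z_p+(\tfrac12-\rho)x_p\ge\tfrac12(\alpha+s)-\rho s .$$
The difference of the two sides is now at least $\frac12(\alpha+s)(1-y_q)-\rho s$. Since $1-y_q\ge(\beta+s)/2$, (3.1) applies again. ∎

We analyze the sweep through its fractional counterpart, which is defined for any DR-submodular $F$. For a vector $v$, let $v^U$ agree with $v$ on $U$ and with $y$ outside $U$. If $u$ is processed when the remaining set is $U$, define
$$a_u=\underset{s\in[0,y_u]}{\mathrm{avg}}\ \partial_uF(\mathbf 0^U[u\leftarrow s]),\qquad b_u=-\underset{s\in[y_u,1]}{\mathrm{avg}}\ \partial_uF(\mathbf 1^U[u\leftarrow s]),$$
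$$g_u=(1-y_u)a_u-y_ub_u .$$
An average over a single point is the value at that point.

**OBSERVATION 2.** *If $F$ is the multilinear extension of $f$, then $\mathbb E[\hat g]=g$. Moreover, $|\hat g_u|\le M$ for every $u$.*

*Proof.* When $u$ is processed, $X$ is distributed as $\mathtt R(\mathbf 0^U)$ and $Y$ as $\mathtt R(\mathbf 1^U)$. Since $\partial_uF$ does not depend on coordinate $u$, the two brackets in $\hat g_u$ have expectations $a_u$ and $b_u$. Each bracket lies in $[-M,M]$. ∎

**OBSERVATION 3.** *We have $a_u+b_u\ge0$. Moreover, for $v\in[0,1]^{\mathcal N}$, the change $\Delta(v)=F(v^{U-u})-F(v^U)$ satisfies:*

- *$\Delta(v)\ge-(v_u-y_u)a_u$ if $v_u\ge y_u$.*
- *$\Delta(v)\ge-(y_u-v_u)b_u$ if $v_u\le y_u$.*
- *$\Delta(\mathbf 0)=y_ua_u$ and $\Delta(\mathbf 1)=(1-y_u)b_u$.*

*Proof.* We have $\mathbf 0^U\le v^U\le\mathbf 1^U$. By DR-submodularity, $\partial_uF(v^U[u\leftarrow s])$ is at most $a_u$ for $s\ge y_u$, and at least $-b_u$ for $s\le y_u$. Taking $s=y_u$ gives $a_u+b_u\ge0$. Integrating between $v_u$ and $y_u$ gives the two inequalities. The equalities are the definitions of $a_u$ and $b_u$. ∎

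We can now prove the main inequality.

**THEOREM 3.1.** *For every non-negative DR-submodular $F$ and all $x,o\in[0,1]^{\mathcal N}$,*
$$F\Big(\frac{x+z}2\Big)\ \ge\ \rho\,F(o)+\rho\,\langle g,x-o\rangle .$$

*Proof.* For $\theta\in[0,1)$, let $W_\theta=\{u:w_u>\theta\}$. Consider the potential
$$\Psi(U)=\rho\,F(o^U)+(1-\rho)\int_0^1F(W_\theta^U)\,d\theta .$$
By non-negativity, $\Psi(\mathcal N)\ge\rho F(o)$. Also $\Psi(\varnothing)=F(y)$. It therefore suffices to show that in every iteration
$$\Psi(U-u)-\Psi(U)\ge\rho\,(x_u-o_u)\,g_u.\tag{3.2}$$

Write $a=a_u$ and $b=b_u$. The expression $o_u(1-y_u)a+(1-o_u)y_ub$ exceeds $(o_u-y_u)a$ by $(1-o_u)y_u(a+b)\ge0$. It exceeds $(y_u-o_u)b$ by $o_u(1-y_u)(a+b)\ge0$. Thus Observation 3 gives
$$\begin{aligned}\Delta(o)&\ge-o_u(1-y_u)a-(1-o_u)y_ub\\&=(x_u-o_u)g_u-x_u(1-y_u)a-(1-x_u)y_ub .\end{aligned}\tag{3.3}$$

Next consider the level sets. If $\theta<w_p$, then $W_\theta\supseteq U$, so $\Delta(W_\theta)=(1-y_u)b$. If $\theta\ge w_q$, then $W_\theta\cap U=\varnothing$, so $\Delta(W_\theta)=y_ua$. The remaining range depends on the branch taken.

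*Case 1: $x_p+x_q\le1$ and $u=p$.* For $w_p\le\theta<w_q$ we have $u\notin W_\theta$, so $\Delta(W_\theta)\ge-y_ub$. Therefore
$$\begin{aligned}\int_0^1\Delta(W_\theta)\,d\theta&\ge w_u(1-y_u)b+(1-w_q)y_ua-(w_q-w_u)y_ub\\&=(1-w_q)y_u(a+b)+(w_u-y_u)b .\end{aligned}$$
We rewrite (3.3) as
$$\Delta(o)\ge(x_u-o_u)g_u-x_u(1-y_u)(a+b)+(x_u-y_u)b .$$
Add the two bounds with weights $1-\rho$ and $\rho$. Their last terms cancel because $y_u=\rho x_u+(1-\rho)w_u$. The coefficient of $a+b$ is non-negative by Lemma 3.1, so (3.2) follows.

*Case 2: $x_p+x_q>1$ and $u=q$.* For $w_p\le\theta<w_q$ we have $u\in W_\theta$, so $\Delta(W_\theta)\ge-(1-y_u)a$. Therefore
$$\begin{aligned}\int_0^1\Delta(W_\theta)\,d\theta&\ge w_p(1-y_u)b+(1-w_u)y_ua-(w_u-w_p)(1-y_u)a\\&=w_p(1-y_u)(a+b)+(y_u-w_u)a .\end{aligned}$$
This time we rewrite (3.3) as
$$\Delta(o)\ge(x_u-o_u)g_u-(1-x_u)y_u(a+b)+(y_u-x_u)a .$$
In the weighted sum the last terms cancel again, and Lemma 3.1 gives (3.2). ∎

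Since $g$ does not depend on $o$, we may average Theorem 3.1 over a random $o$. This gives a rounding statement of independent interest.

**COROLLARY 3.1.** *If a random set $O$ has marginals $x$, then $F((x+z)/2)\ge\rho\cdot\mathbb E[f(O)]$.*

### 3.2 The Repeated Double Greedy Algorithm

Algorithm 2 needs an estimate $\hat M$ with $M\le\hat M\le3M$. We take three times the value found by the deterministic $1/3$-approximation of [3]. We may assume $\hat M>0$, since otherwise $f$ is identically zero.

> **Algorithm 2: Repeated Double Greedy$(f,K,z,\varepsilon)$**
>
> 1. Initialize: $T\leftarrow\lceil6n^2/\varepsilon^2\rceil$, $\gamma\leftarrow1/(\hat M\sqrt T)$, $x^1\leftarrow z$.
> 2. **for** $t=1$ **to** $T$ **do**
>    - $\hat g^t\leftarrow\mathrm{Sweep}(f,x^t)$ and $v^t\leftarrow x^t+\gamma\hat g^t$.
>    - Find $x^{t+1}\in K$ with $\langle v^t-x^{t+1},\,x-x^{t+1}\rangle\le n/(2T)$ for all $x\in K$.
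> 3. Return $(x^t+z)/2$ for a uniformly random $t\in\{1,\dots,T\}$.

The point $x^{t+1}$ is an approximate projection of $v^t$ onto $K$. Its defining condition bounds the Frank–Wolfe duality gap for minimizing $\frac12\|x-v^t\|^2$ over $K$. Among the first $J$ Frank–Wolfe iterates, one has gap $O(\mathrm{diam}(K)^2/J)$ [10, Theorem 2]. As $\mathrm{diam}(K)^2\le n$, this step takes $O(T)$ linear optimizations over $K$.

*Proof.* [Proof of Theorem 1.1] The output lies in $K$ by convexity, and each sweep makes $O(n)$ queries. Let $O$ be a random set attaining $OPT$, and let $x^*\in K$ be its vector of marginals. By the choice of $x^{t+1}$ and the bound $\|\gamma\hat g^t\|^2\le n/T$,
$$\|x^{t+1}-x^*\|^2\le\|v^t-x^*\|^2+\frac nT\le\|x^t-x^*\|^2+2\gamma\langle\hat g^t,x^t-x^*\rangle+\frac{2n}T .$$
Summing over $t$ and using $\|x^1-x^*\|^2\le n$ yields
$$\frac1T\sum_{t=1}^T\langle\hat g^t,x^*-x^t\rangle\le\frac{3n}{2\gamma T}\le\frac{9nM}{2\sqrt T}\le2\varepsilon M .$$
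Now average Theorem 3.1 over $o=O$ and use Observation 2:
$$F\Big(\frac{x^t+z}2\Big)\ge\rho\cdot OPT-\rho\cdot\mathbb E\big[\langle\hat g^t,x^*-x^t\rangle\mid x^t\big].$$
Taking expectations and averaging over $t$ proves the guarantee, since $\rho\le1/2$. The last sentence of the theorem follows from Observation 1 and $F(z)\le OPT$. ∎

**Remark:** The same proof applies to any non-negative DR-submodular $F$ with value and gradient oracles, which is the setting of [6, 12]. One uses $g$ in place of $\hat g$, and a bound $G$ on all $|\partial_uF|$ in place of $\hat M$. The output then has expected value at least $\rho\cdot\max_KF-\varepsilon G$.

## 4 Hardness and Extensions

We first put the argument of [18] into a form that allows fractional outputs. Let $\phi$, $\Phi$, $E$ and $\mathcal G$ be as in Lemma 2.3, and let $\mathcal N=E\times[m]$. For $v\in[0,1]^{\mathcal N}$, let $\bar v\in[0,1]^E$ be the symmetric vector whose value on an orbit $\Omega$ is the average of $v$ over $\Omega\times[m]$. For a compact convex set $Q$ of symmetric vectors, let $K_m=\{v:\bar v\in Q\}$.

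**LEMMA 4.1.** *Suppose that $O\subseteq E$ satisfies $\bar O\in Q$ and $\phi(O)>0$, and that $\Phi\le\kappa\,\phi(O)$ on $Q$. Then for every $\varepsilon>0$, finding $v\in K_m$ with $\mathbb E[F(v)]\ge(\kappa+\varepsilon)\max\{f(S):S\in K_m\}$ requires $e^{\Omega(m)}$ value queries.*

*Proof.* Scale so that $\phi(O)=1$, and apply Lemma 2.3 with a small error $\varepsilon'$. Draw independent uniform $\sigma_1,\dots,\sigma_m\in\mathcal G$, and set
$$C_e=\{(\sigma_i(e),i):i\in[m]\},\qquad\xi(S)_e=\frac{|S\cap C_e|}m,\qquad f(S)=\hat\Phi(\xi(S)).$$
The function $f$ is non-negative, submodular, and bounded independently of $m$. The set $\bigcup_{e\in O}C_e$ lies in $K_m$ and has value at least $1-\varepsilon'$.

Fix a set $S$. For every choice of the permutations, $\overline{\xi(S)}=\bar S$. Moreover, $\xi(S)_e$ is an average of $m$ independent indicators and has mean $\bar S_e$. By Hoeffding's inequality, $f(S)$ equals $f_0(S):=\hat\Phi(\bar S)$ except with probability $2|E|e^{-2\eta^2m}$. The function $f_0$ does not depend on the permutations.

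Fix the coins of an algorithm that makes at most $e^{\eta^2m}$ queries. By a union bound, with probability $1-o(1)$ it runs exactly as it does with the answers $f_0$. In that event it outputs a fixed point $v\in K_m$. For this point,
$$\mathbb E_\sigma[F(v)]\le\mathbb E[f_0(\mathtt R(v))]+o(1)\le\mathbb E\big[\Phi\big(\overline{\mathtt R(v)}\big)\big]+\varepsilon'+o(1)\le\kappa+\varepsilon'+o(1).$$
The last step holds because $\Phi$ is Lipschitz, and $\overline{\mathtt R(v)}$ has mean $\bar v\in Q$ and coordinate variances at most $1/m$.

All error terms are uniform in the coins. Averaging over the coins, some choice of the permutations gives the algorithm expected value at most $\kappa+\varepsilon'+o(1)$. For small $\varepsilon'$ and large $m$, this is below $(\kappa+\varepsilon)(1-\varepsilon')$. ∎

### 4.1 Tight Hardness Subject to One Linear Inequality

The objective is the cut function of a directed matching, which Vondrák [18] used for matroid bases and Mualem and Feldman [12] adapted to convex sets. The new ingredient is the choice of constraint. Let $E=\{p_1,q_1,\dots,p_r,q_r\}$ and
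$$\phi(S)=|\{i:p_i\in S,\ q_i\notin S\}| .$$
Let $\mathcal G$ consist of all permutations of the indices. A symmetric vector has some value $s$ on every $p_i$ and some value $1-s'$ on every $q_i$, and there $\Phi=rss'$.

For $\tau\in(0,1)$ with $\tau r$ integral, let
$$O_\tau=\{p_i:i\le\tau r\}\cup\{q_i:i>\tau r\}.$$
Then $\phi(O_\tau)=\tau r$, and $\bar O_\tau$ has $s=s'=\tau$.

*Proof.* [Proof of Theorem 1.2] Choose rationals $A>\sqrt\alpha$ and $B>\sqrt\beta$ with $AB<1$ and $(A+B)^2/4\le\rho(\alpha,\beta)+\varepsilon/2$. Let $\tau=AB$, choose $r$ with $\tau r$ integral, and let
$$Q=\Big\{(s,s')\in[0,1]^2:\ \frac sA+\frac{s'}B\le A+B\Big\}.$$
Then $K_m$ is defined by one linear inequality. Since $(\alpha,\beta)\in Q$, the set $K_m$ contains the vector equal to $\alpha$ on all copies of the $p_i$ and to $1-\beta$ on all copies of the $q_i$. This vector has margins $(\alpha,\beta)$.

We also have $\bar O_\tau\in Q$. By the AM–GM inequality, on $Q$,
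$$\frac{\Phi}{\phi(O_\tau)}=\frac sA\cdot\frac{s'}B\le\frac{(A+B)^2}4 .$$
Lemma 4.1 completes the proof. ∎

### 4.2 Tight Approximation Subject to a Matroid Base Constraint

*Proof.* [Proof of Theorem 1.3] Delete the loops, and contract the coloops in both the matroid and $f$. The restriction of $z$ keeps its margins. For each remaining element, choose one base containing it and one avoiding it. The average $z^0$ of these $2n$ bases has both margins at least $1/(2n)$.

Let $z'=(1-\varepsilon)z+\varepsilon z^0$. This point has margins $\alpha'=(1-\varepsilon)\alpha+\varepsilon/(2n)$ and $\beta'=(1-\varepsilon)\beta+\varepsilon/(2n)$. Hence $\rho(\alpha',\beta')\ge\rho(\alpha,\beta)-\varepsilon/2$.

Let $V\le OPT$ be the value of the best base. Observation 1 and Lemma 2.2 give
$$M\le4n^2\varepsilon^{-2}F(z')\le4n^2\varepsilon^{-2}V .$$
Run Algorithm 2 with the point $z'$ and accuracy $\varepsilon^3/(8n^2)$, and round the output by Lemma 2.2. The resulting base has expected value at least $(\rho(\alpha,\beta)-\varepsilon)V$.

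For the second claim, a point attaining the depth is found by linear programming over the base polytope, and $\rho(\lambda,\lambda)=\lambda$.

The matching bound comes from the instance of [18]. In the construction of Section 4.1, take $\tau=\lambda$ and let $Q$ be the single point $s=s'=\lambda$. Then $K_m$ is the base polytope of a partition matroid with two parts, and it has depth $\lambda$. On $Q$ we have $\Phi/\phi(O_\lambda)=\lambda$, so Lemma 4.1 applies. ∎

### 4.3 Constraints that Miss the Center

Fix a rational $\lambda=1/2-\delta\in(0,1/2)$. We build a gadget whose symmetric solutions fall short of half the optimum unless they use more than a $\lambda$ fraction of the elements. It is a reweighting of the hypergraph of Oveis Gharan and Vondrák [13] (see also [15]).

**LEMMA 4.2.** *There exist a non-negative submodular function $\phi_0$ on a finite set $E_0$, a group leaving it invariant, a set $O_0$ of size $\lambda|E_0|$ with $\phi_0(O_0)>0$, and a number $L>0$ with the following property. Every symmetric vector $\xi$ with average coordinate $v$ satisfies*
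$$\Phi_0(\xi)\le\Big(\frac12-\frac{\delta^2}{328}\Big)\phi_0(O_0)+L\,(v-\lambda).$$
*The size $|E_0|$ may be any sufficiently divisible integer.*

*Proof.* Let $\omega=\lambda/(1-\lambda)$ and $\mu=\delta^2/10\le1/40$. Take disjoint classes $A$ and $B$, each forming an $\omega/2$ fraction of $E_0$. Take four further classes $A_1,A_2,B_1,B_2$, each forming a $\delta\omega$ fraction. These fit in $E_0$ because
$$\omega(1+4\delta)=\frac{1/2+\delta-4\delta^2}{1/2+\delta}<1 .$$
The remaining elements are dummies. Writing $s_C=|S\cap C|/|C|$, define
$$\begin{aligned}\phi_0(S)={}&s_A(1-s_B)+s_B(1-s_A)\\&+\mu(1-s_A)\big[1-(1-s_{A_1})(1-s_{A_2})\big]\\&+\mu(1-s_B)\big[1-(1-s_{B_1})(1-s_{B_2})\big].\end{aligned}$$
This polynomial is non-negative on $[0,1]^6$ and its second derivatives are non-positive there, so $\phi_0$ is submodular. It is also multilinear, so $\Phi_0$ is the same polynomial evaluated at the class averages. The set $O_0=A\cup B_1$ has value $1+\mu$ and forms an $\omega(1/2+\delta)=\lambda$ fraction of $E_0$.

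The group is generated by the permutations within each class, the swap $A_1\leftrightarrow A_2$, and the swap $(A,A_1,A_2)\leftrightarrow(B,B_1,B_2)$. A symmetric vector has some value $1/2-s$ on $A\cup B$, and some value $1/4+t$ on the four other classes. Its dummy coordinates are non-negative, so $v\ge\lambda-\omega s+4\delta\omega t$. Equivalently,
$$t\le\frac s{4\delta}+\frac{v-\lambda}{4\delta\omega}.\tag{4.1}$$

Let $\psi=1-(3/4-t)^2$. Then $0\le\psi\le1$ and $\psi\le7/16+3t/2$. With $L=3\mu/(8\delta\omega)$,
$$\begin{aligned}\Phi_0(\xi)&=\tfrac12-2s^2+\mu(1+2s)\psi\\
&\le\tfrac12-s^2+\mu^2+\tfrac7{16}\mu+\tfrac32\mu t\\
&\le\tfrac12+\tfrac7{16}\mu+\mu^2+\Big(\frac{3\mu s}{8\delta}-s^2\Big)+L(v-\lambda)\\
&\le\tfrac12+\tfrac7{16}\mu+\mu^2+\frac{9\mu^2}{256\delta^2}+L(v-\lambda).\end{aligned}$$
The first inequality uses $2\mu s\psi\le s^2+\mu^2$, the second uses (4.1), and the third maximizes over $s$.

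The two terms quadratic in $\mu$ sum to at most $(1/40+9/2560)\mu<\mu/32$. Hence
$$\Phi_0(\xi)\le\frac{1+\mu}2-\frac\mu{32}+L(v-\lambda).$$
The lemma follows because $\mu/(32(1+\mu))\ge\delta^2/328$. ∎

*Proof.* [Proof of Theorem 1.4] Let $\lambda=1/2-\delta$, and let $\pi\in P$ have margins $(\lambda,\lambda)$. Since $P$ is rational, $\lambda$ is rational and $\pi$ can be chosen rational. The vector equal to $\pi_j$ throughout group $j$ lies in $K_P$, so the approximation follows from Theorem 1.1.

Now suppose $\delta>0$. The polytope $P$ is disjoint from the open $\ell_\infty$ ball of radius $\delta$ around the center. Separating the two gives $c\in\mathbb R^d$ with $\|c\|_1=1$ and
$$\sum_jc_j\big(\tfrac12-v_j\big)\ge\delta\qquad\text{for all }v\in P .$$
Since $|1/2-\pi_j|\le\delta$ for every $j$, this forces $\pi_j=\lambda$ when $c_j>0$, and $\pi_j=1-\lambda$ when $c_j<0$. Put $v_j^*=v_j$ if $c_j\ge0$, and $v_j^*=1-v_j$ otherwise. The separating inequality becomes
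$$\sum_j|c_j|\,(v_j^*-\lambda)\le0\qquad\text{for all }v\in P.\tag{4.2}$$

Let $E$ consist of copies $E_1,\dots,E_d$ of $E_0$, acted on by the product of their groups. Choose $|E_0|$ so that every $\pi_j|E_0|$ is an integer. Define
$$\phi(S)=\sum_{c_j>0}c_j\,\phi_0(S\cap E_j)+\sum_{c_j<0}|c_j|\,\phi_0(E_j\setminus S).$$
This function is non-negative, invariant and submodular, since complementation preserves submodularity. Let $Q$ consist of the symmetric vectors whose averages over $E_1,\dots,E_d$ form a point of $P$. Then $K_m=K_P$.

Let $O\cap E_j$ be $O_0$ if $c_j>0$, the complement of $O_0$ if $c_j<0$, and any set of size $\pi_j|E_0|$ if $c_j=0$. The averages of $O$ are given by $\pi$, so $\bar O\in Q$. Also $\phi(O)=\phi_0(O_0)$.

For $\xi\in Q$, apply Lemma 4.2 to each copy, complementing the vector when $c_j<0$. Summing with weights $|c_j|$ and using (4.2) gives
$$\Phi(\xi)\le\Big(\frac12-\frac{\delta^2}{328}\Big)\phi(O).$$
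The theorem follows from Lemma 4.1 with $\varepsilon=\delta^2/328-\delta^2/400$. ∎
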